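# Optimal Convex Recovery of Structured Signals with the Aid of a Similar Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many Gaussian measurements the best convex program needs to recover a structured signal when a similar signal is known. The regularizer may be any convex function and may depend on the prior information in any way.

The main result concerns an $n\times n$ matrix of rank $r=o(n)$ whose prior information is a noisy copy with signal-to-noise ratio $\theta$. The optimal number of measurements is $\psi(\theta)rn$, where $\psi$ is given by a variational problem over the semicircle law. This is exact for $\theta\notin(1,5/4)$ and correct to within $0.01\,rn$ on that interval. The optimum is attained by an explicit weighted nuclear norm minus a correlation term. Below it, every convex program has relative error bounded away from zero. Keeping only the leading singular vectors of the copy is strictly suboptimal, and the copy helps even below the spectral threshold.

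For sparse and block-sparse vectors with i.i.d. side information, we obtain an exact single-letter threshold and an optimal regularizer.

## I. Introduction

A structured signal $x^\star\in\mathbb R^N$ is observed through
$$y=Ax^\star+\xi,\qquad \|\xi\|_2\le\delta, \tag{1}$$
where $A\in\mathbb R^{m\times N}$. It is usually estimated by solving
$$\min_x f(x)\quad\text{s.t.}\quad\|y-Ax\|_2\le\delta \tag{2}$$
with a convex regularizer $f$. For Gaussian $A$ and a given $f$, the required number of measurements is well understood [2], [3]. For example, the nuclear norm needs about $6rn$ measurements for an $n\times n$ matrix of rank $r\ll n$.

Often one also has prior information $\phi$, such as the previous frame of a video. There are many proposals for building it into $f$. For sparse vectors, one can remove the penalty on an estimated support [4], weight the $\ell_1$-norm [5], [6], or penalize $x-\phi$ [7]. For low-rank matrices, one can weight the nuclear norm along estimated subspaces [8], [9].

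Zhang, Cui and Liu [1] proposed maximizing correlation, $f(x)=\|x\|_{\rm sig}-\lambda\langle x,\phi\rangle$; see also [10]. They gave sufficient conditions for recovery and tested the method on a noisy copy of the signal. For matrices, they suggested first reducing the copy to its leading singular vectors.

Each of these works studies a chosen family of regularizers, so none determines what the prior information is worth. The closest results on optimality do not involve a similar signal. Celentano and Montanari [11] bound the error of permutation-invariant convex penalties from below. Traonmilin, Gribonval and Vaiter [12] show that the $\ell_1$-norm and the nuclear norm are optimal for criteria based on restricted isometry.

In this paper we optimize over all convex regularizers. Let $\Phi=X^\star+Z$, where $Z$ has i.i.d. $N(0,1/n)$ entries and the nonzero singular values of $X^\star$ are at least $\theta$. Let $\tau$ denote integration against the semicircle law on $[-2,2]$, and put
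$$\psi(\theta)=2+\sup_{C\ge0}\Big\{4\sqrt{\tau(C)}\,\tau(\sqrt C)-\tfrac12\tau\big((1+\theta^2-\theta x)C^2\big)-\tfrac12\tau(C)^2\Big\}, \tag{3}$$
where $C=C(x)$ ranges over square-integrable functions. We show that no convex program works below $\psi(\theta)rn$ measurements. We also show that
$$f(X)=\big\|W_1^{1/2}XW_2^{1/2}\big\|_*-\langle\Psi,X\rangle \tag{4}$$
attains this number, where $W_1,W_2,\Psi$ are explicit functions of the entire singular value decomposition of $\Phi$.

For $\theta\le1$, the leading singular vectors of $\Phi$ are asymptotically orthogonal to those of $X^\star$ [13]. Nevertheless $\psi(\theta)<6$ for every $\theta>0$, and $\psi(1)<5.29$.

For $1<\theta<5/4$ we fall slightly short: the upper and lower bounds may differ by up to $0.01\,rn$. All results concern Gaussian measurements and regularizers chosen before $(A,y)$ is seen. They do not restrict nonconvex methods, which empirically can need fewer measurements [14].

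Section II collects preliminaries. Section III gives a general converse and the thresholds. Section IV interprets them, and Section V concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

Throughout, $A$ has i.i.d. $N(0,1)$ entries and is independent of $(x^\star,\phi)$. A matrix signal is measured as a vector. We write $\|\cdot\|$ for the spectral norm and $d_W$ for the quadratic Wasserstein distance.

### A. Convex Geometry

A *regularizer* is a closed proper convex function $f:\mathbb R^N\to\mathbb R\cup\{+\infty\}$. It may depend on $\phi$, and probabilities are computed by first conditioning on $\phi$. Its *normal cone* $\mathcal N_f$ is the polar of its cone of descent directions at $x^\star$. This cone contains $\partial f(x^\star)$.

For a sequence of problems of growing size, we use two terms.

- A regularizer is *stable at $m$* if, with probability $1-o(1)$, all solutions of (2) satisfy $\|\hat x-x^\star\|_2=O(\delta/\sqrt m)$ whenever $\|\xi\|_2\le\delta$. For $\delta=0$ this is exact recovery.
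- *Convex recovery fails at $m$* if there is $c_0>0$ such that the following holds for $\xi=0$, every regularizer and every $\delta\ge0$. With probability $1-o(1)$, (2) either has no solution or has one with $\|\hat x-x^\star\|_2^2>c_0\,\mathbb E\|x^\star\|_2^2$.

### B. Spiked Semicircle Laws

Let $\nu_0$ be the semicircle law, so that $\tau(\zeta)=\int\zeta\,d\nu_0$. For $\theta>0$ define
$$p(x)=p_\theta(x)=1+\theta^2-\theta x,\qquad s=\min(1,1/\theta),\qquad c=\sqrt{1-s^2}.$$
Expansion in Chebyshev polynomials gives $\tau(1/p)=s^2$. For $\theta>1$ it also gives
$$\tau(p^{-2})=s^4/c^2,\qquad \tau(\log p)=s^2/2-\log s^2. \tag{5}$$

Let $\nu_\theta$ be $\nu_0/p$ plus an atom of mass $c^2$ at $\theta+1/\theta$. If $\mathsf g$ is the Stieltjes transform of $\nu_0$, then that of $\nu_\theta$ is $\mathsf g/(1-\theta\mathsf g)$.

The laws $\nu_\theta$ increase stochastically with $\theta\ge0$. For $\theta<\theta'\le1$, the likelihood ratio $p_\theta/p_{\theta'}$ increases in $x$. For $\theta\ge1$, increasing $\theta$ lowers the density on $[-2,2]$ and moves the atom to the right.

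### C. Some Useful Facts

Below, $G,g,g',g_0$ are an independent standard Gaussian matrix, two vectors and a scalar.

**Fact 1** ([2], [15]). With probability at least $1-e^{-t^2/2}$, all solutions of (2) satisfy
$$\|\hat x-x^\star\|_2\le \frac{2\delta}{\sqrt{m-1}-\mathbb E\,\mathrm{dist}(g,\mathcal N_f)-t},$$
provided the denominator is positive.

**Fact 2** (Gordon and Slepian, [15], [16]). Let
$$P=\langle u,Gv\rangle+g_0\|u\|_2\|v\|_2,\qquad P'=\|v\|_2\langle g',u\rangle+\|u\|_2\langle g,v\rangle.$$

(a) Over compact sets, $\mathbb E\min_u\max_vP\ge\mathbb E\min_u\max_vP'$.

(b) If $u$, $v$ and a deterministic term $b$ depend continuously on a compact parameter, then $\max(P-b)$ is stochastically smaller than $\max(P'-b)$.

**Fact 3** (Knott–Smith, [17, Thm. 5.10, Cor. 5.22]). A square-integrable pair $(w,x)$ maximizes $\mathbb E\langle w,x\rangle$ among couplings of its marginals if and only if $w\in\partial\rho(x)$ a.s. for some closed proper convex $\rho$. Optimal couplings can be chosen measurably in the marginals.

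**Fact 4** (Logarithmic Sobolev and Talagrand inequalities, [18]). If a Gaussian law $\mu_0$ has inverse covariance at least $\lambda I$, then
$$d_W^2(\mu,\mu_0)\le\lambda^{-2}\int\|\nabla\log(d\mu/d\mu_0)\|_2^2\,d\mu.$$

## III. Performance Guarantees

We begin with a converse that holds for all regularizers at once. It will be applied with $\mu$ equal to the conditional law of $x^\star$ given $\phi$.

**Theorem 1.** Let $x^\star\sim\mu$ with $\mathbb E\|x^\star\|_2^2\le R^2$. Assume that every convex 1-Lipschitz function of $x^\star$ has variance at most $\omega^2$. Let $x,g,x'$ be random vectors, with $g$ standard Gaussian and independent of $x$, and put $h=\mathbb E[x'\mid x,g]-x$. Suppose that for some $\Delta>0$ and $B\ge\sqrt m$,

1. $\mathbb E\langle g,h\rangle-\sqrt m\,\mathbb E\|h\|_2\ge\Delta$;
2. $\mathbb E\|\mathbb E[g\mid x']\|_2^2\le B^2$;
3. the laws of $x$ and $x'$ are within $d_W$-distance $\eta:=\Delta/(16B)$ of $\mu$.

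Let $\xi=0$. Then, for every regularizer and every $\delta\ge0$, the probability that the solution set of (2) is nonempty and lies within distance $\eta$ of $x^\star$ is at most
$$C_0\big(\omega^2/\eta^2+R^2/\Delta^2\big),$$
where $C_0$ is an absolute constant.

*Proof.* We may assume $\omega\le\eta$ and $\Delta\ge40R$. Since $\Delta\le\mathbb E\langle g,x'\rangle\le B(R+\eta)$, we have $\eta\le R/15$. Chebyshev's inequality gives $\mathbb P(\|x^\star\|_2>2R)\le\omega^2/\eta^2$.

As $\epsilon\to0$, the solution for $f+\epsilon\|\cdot\|_2^2$ tends to the least-norm solution for $f$. It therefore suffices to bound, for strongly convex $f$, the probability $\beta$ of
$$\mathcal E=\{\hat x\text{ exists},\ \|\hat x-x^\star\|_2\le2\eta,\ \|x^\star\|_2\le2R\}.$$
Let $\ell$ be a median of $f(\hat x)$ given $\mathcal E$, and let $\mathcal K=\{z:f(z)\le\ell,\ \|z\|_2\le3R\}$. Then $\mathrm{dist}(x^\star,\mathcal K)\le2\eta$ with probability at least $\beta/2$.

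The distance to $\mathcal K$ is convex and 1-Lipschitz. If its mean under $\mu$ exceeds $3\eta$, then $\beta\le2\omega^2/\eta^2$ and we are done. Otherwise its $L^2(\mu)$-norm is at most $4\eta$. By condition 3, $\Pi_{\mathcal K}x'-x'$ then has $L^2$-norm at most $5\eta$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$.

Define
$$\Upsilon(u)=\mathbb E_g\max_{z\in\mathcal K}\big\{\langle g,z-u\rangle-\sqrt m\|z-u\|_2\big\}.$$
This function is concave. It is $\sqrt m$-Lipschitz because $\mathbb E\langle g,u\rangle=0$. Take $z=\mathbb E[\Pi_{\mathcal K}x'\mid x,g]$, which lies in $\mathcal K$. By condition 2, $|\mathbb E\langle g,\Pi_{\mathcal K}x'-x'\rangle|\le5B\eta$. Hence $\mathbb E\Upsilon(x)\ge\Delta-10B\eta$, and
$$\mathbb E\Upsilon(x^\star)\ge\Delta-11B\eta=\Delta/4+B\eta.$$
Thus $\mathbb P(\Upsilon(x^\star)<\Delta/4)\le\omega^2/\eta^2$.

Fix $x^\star$ with $\|x^\star\|_2\le2R$ and $\Upsilon(x^\star)\ge\Delta/4$, and put
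$$S=\min_{\|u\|_2=1}\max_{z\in\mathcal K}\langle u,A(z-x^\star)\rangle.$$
Fact 2(a) and Jensen's inequality give $\mathbb ES\ge\Upsilon(x^\star)-5R\ge\Delta/8$. As $S$ is $5R$-Lipschitz in $A$, its variance is at most $25R^2$. So $\mathbb P(S\le0)\le1600R^2/\Delta^2$.

If $S>0$, then $y$ is an interior point of $A\mathcal K$. In particular $\mathcal K$ is not a single point, so the global minimizer $z_0$ of $f$ has $f(z_0)<\ell$. We can write $y=A((1-t)z+tz_0)$ with $z\in\mathcal K$ and $0<t<1$. This forces $f(\hat x)<\ell$. By the choice of $\ell$,
$$\beta/2\le\omega^2/\eta^2+1600R^2/\Delta^2.\qquad\blacksquare$$

*Remark 1.* No symmetry, separability or coercivity of $f$ is assumed. The argument uses only that a sublevel set of $f$ contains the averages of its points.

### A. Sparse and Block-Sparse Vectors

Let $x^\star$ consist of $l$ blocks of fixed size $k$. Suppose that the pairs $(x_b^\star,\phi_b)$ are i.i.d. copies of $(x,\phi)$, where $\mathbb E\|x\|_2^2<\infty$ and $\phi$ is any random vector. Let $g\sim N(0,I_k)$ be independent of $(x,\phi)$.

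Let $\mathcal W$ be the set of square-integrable $w(\phi,x,g)$ such that, for almost every $\phi$, we have $w\in\partial\rho_\phi(x)$ a.s. for some closed proper convex $\rho_\phi$. Define
$$\gamma^\star=\inf_{w\in\mathcal W}\mathbb E\|g-w\|_2^2.$$

**Lemma 1.** The infimum is attained. Moreover,
$$\gamma^\star=\sup_h\frac{(\mathbb E\langle g,h\rangle)_+^2}{\mathbb E\|h\|_2^2}\qquad(0/0:=0),$$
where $h=\mathbb E[x'\mid\phi,x,g]-x$ and $(x',\phi)$ has the same law as $(x,\phi)$.

*Remark 2.* This duality is an infinitesimal relative of barycentric optimal transport [19].

Theorem 1 and Lemma 1 together give the threshold.

**Theorem 2.** Fix $\epsilon>0$ and let $l\to\infty$.

(a) If $\rho_\phi$ belongs to a minimizer $w$, then $f(x)=\sum_b\rho_{\phi_b}(x_b)$ is stable at every $m\ge(\gamma^\star+\epsilon)l$.

(b) Convex recovery fails at every $m\le(\gamma^\star-\epsilon)l$.

*Proof.* (a) The vector with blocks $w_b=w(\phi_b,x_b^\star,g_b)$ lies in $\partial f(x^\star)$. By the law of large numbers,
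$$\mathbb E_g\,\mathrm{dist}^2(g,\mathcal N_f)\le\sum_b\mathbb E_g\|g_b-w_b\|_2^2=(\gamma^\star+o(1))l.$$
Now apply Fact 1.

(b) Use a nearly optimal $x'$ from Lemma 1 independently in each block, and condition on all $\phi_b$. By the law of large numbers, conditions 1–3 of Theorem 1 hold with $\Delta\asymp l$, $B^2=kl$ and $R^2=O(l)$. Thus $\eta\asymp\sqrt l$.

For independent blocks of norm at most $T$, the Efron–Stein inequality bounds the variance of a convex 1-Lipschitz function by $4T^2$. Truncation gives
$$\omega\le2T+\Big(\sum_b\mathbb E\big[\|x_b^\star\|_2^2\,1_{\{\|x_b^\star\|_2>T\}}\mid\phi_b\big]\Big)^{1/2}$$
for every $T$. Hence $\omega=o(\sqrt l)$, and Theorem 1 applies. $\blacksquare$

**Corollary 1.** Let $k=1$. If the law of $x$ given $\phi$ has finitely many atoms, then $\rho_\phi$ can be taken piecewise linear with kinks only at the atoms. An infinite outer slope is read as a constraint.

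Suppose in particular that the only atom is $0$. Let $\pi_+,\pi_-,\pi_0>0$ be the probabilities of $x>0$, $x<0$, $x=0$ given $\phi$, and let $b_\pm$ solve $\pi_\pm b_\pm=\pi_0\mathbb E_g(g-b_\pm)_+$. Then
$$\rho_\phi(x)=\tfrac{b_++b_-}{2}|x|-\tfrac{b_--b_+}{2}x,\qquad \gamma^\star=\mathbb E\sum_\pm\big[\pi_\pm(1+b_\pm^2)+\pi_0(g-b_\pm)_+^2\big]. \tag{6}$$

*Proof.* A convex function on $\mathbb R$ has countably many kinks. Away from the atoms we therefore have $w=\rho_\phi'(x)$ a.s., at cost $1+\rho_\phi'(x)^2$.

Consider an interval between consecutive atoms, including the two unbounded ones. Replace $\rho_\phi'$ there by the number nearest zero between the one-sided derivatives at its ends, using $\pm\infty$ at an infinite end. This preserves convexity, does not increase $|\rho_\phi'|$, and enlarges the subdifferential at every atom. With one atom at $0$, minimizing over the two slopes gives (6). $\blacksquare$

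*Remark 3.* When the only atom is $0$, as for a continuously distributed sparse signal under dense Gaussian perturbation, weighted maximizing correlation is optimal. A sparse perturbation creates a second atom at $\phi$, and the optimal regularizer may then include a term $|x-\phi|$. This agrees with the experiments in [1], where each of these two methods wins in its own case.

### B. Low-Rank Matrices

Let $X^\star\in\mathbb R^{n\times n}$ have rank $r$, with $1\le r=o(n)$. Let
$$\Phi=X^\star+Z=\sum_{i=1}^n\sigma_i\tilde u_i\tilde v_i^T,\qquad\sigma_1\ge\dots\ge\sigma_n,$$
where $Z$ is independent of $X^\star$ and has i.i.d. $N(0,1/n)$ entries. We first solve (3).

**Lemma 2.** Let $\theta>0$, $\theta\ne1$. There are $a>0$, $d\ge0$ and a continuous nonincreasing $D:[-2,2]\to(0,2]$ with
$$D^2(D+d)=ap,\qquad\tau(D^{-2})=1,\qquad q:=\tau(D^{-1})=a+d\le1. \tag{7}$$
The supremum in (3) is attained at $C=2a/D^2$, and $\psi(\theta)=2+4aq$. If $\theta>1$, then
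$$d\le\bar d:=\frac{1-s^2e^{-s^2/2}}{1+s^2}.$$

We now construct the regularizer. Put $d_0=\min(d,c^3/s^2)$, and extend $D$ continuously to $\mathbb R$ as follows.

- On $(-\infty,-2]$, it is constant.
- If $\theta<1$, it is constant on $[2,\infty)$.
- If $\theta>1$, it is linear on $[2,\theta+1/\theta]$ and equals $-d_0$ from there on.

Let $W=q+D$. This function is nonincreasing with values in $[a,3]$. In (4), take
$$W_1=\sum_i\alpha_i\tilde u_i\tilde u_i^T,\qquad W_2=\sum_i\alpha_i\tilde v_i\tilde v_i^T,\qquad\Psi=\sum_i\lambda_i\tilde u_i\tilde v_i^T, \tag{8}$$
$$\alpha_i=\tfrac12\big(W(-\sigma_i)+W(\sigma_i)\big),\qquad\lambda_i=\tfrac12\big(W(-\sigma_i)-W(\sigma_i)\big).$$

The gap between our two bounds is the explicit function
$$\mathrm{gap}(\theta)=2c^2\big(\bar d-c^3/s^2\big)_+^2.$$
It vanishes for $\theta\le1$ and for $\theta\ge5/4$. In between it is less than $0.01$; its maximum is about $0.009$, near $\theta=1.1$.

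**Lemma 3.** Fix $\theta\neq1$ and $K\ge\theta$. Let $X^\star$ be deterministic, with nonzero singular values in $[\theta,K]$, and let $f$ be given by (4) and (8). With probability $1-o(1)$ over $Z$,
$$\big(\mathbb E_G\,\mathrm{dist}(G,\mathcal N_f)\big)^2\le\big(\psi(\theta)+\mathrm{gap}(\theta)+o(1)\big)rn.$$

For the converse, write $Y_{\rm s}=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$ for a square matrix $Y$, and put $M=\Phi_{\rm s}$. Let $\bar M$ be $M$ with its eigenvalues clipped to $[-2,2]$, and let $\tau_n=\mathrm{tr}/(2n)$.

For a $2n\times2n$ covariance $\Gamma$, let $\mu_\Gamma$ be the law of $U_0V_0^T$, where the stacked matrix $(U_0;V_0)$ has independent columns
$$N\big(c\,(\tilde u_j;\tilde v_j),\ \Gamma/n\big),\qquad j=1,\dots,r.$$

**Lemma 4.** Let $\theta\ne1$ and $X^\star=\theta UV^T$, where $U,V\in\mathbb R^{n\times r}$ have i.i.d. $N(0,1/n)$ entries. Put $\Gamma=p(\bar M)^{-1}$. Then the law of $UV^T$ given $\Phi$ is within $d_W$-distance $o(\sqrt r)$ of $\mu_\Gamma$, in probability.

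**Lemma 5.** Let $\Gamma,\mathsf C$ be commuting positive definite matrices with spectra in a fixed compact subset of $(0,\infty)$, and let $c^2+\tau_n(\Gamma)\to1$. Suppose that each of $\Gamma,\mathsf C,\mathsf C^{1/2}$ has two $n\times n$ diagonal blocks of equal trace. If the law of the signal is within $d_W$-distance $o(\sqrt r)$ of $\mu_\Gamma$, then for fixed $\epsilon>0$ convex recovery fails at every $m\le(\psi_n-\epsilon)rn$, where
$$\psi_n=2+4\sqrt{\tau_n(\mathsf C)}\,\tau_n(\mathsf C^{1/2})-\tfrac12\tau_n(\mathsf C^2\Gamma^{-1})-\tfrac12\tau_n(\mathsf C)^2.$$

These lemmas yield the main result.

**Theorem 3.** Fix $\theta,\epsilon>0$ and $K>\theta$. Let $n\to\infty$ with $1\le r=o(n)$.

(a) There is a regularizer of the form (4), depending only on $\Phi$, $\theta$ and $\epsilon$, with the following property. For every fixed $X^\star$ of rank $r$ with nonzero singular values in $[\theta,K]$, it is stable at every
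$$m\ge\big(\psi(\theta)+\mathrm{gap}(\theta)+\epsilon\big)rn.$$

(b) For $X^\star=\theta UV^T$ with Gaussian factors as in Lemma 4, convex recovery fails at every
$$m\le(\psi(\theta)-\epsilon)rn.$$

*Proof.* Let $\theta\ne1$. Part (a) follows from Lemma 3 and Fact 1. For (b), condition on $\Phi$ and apply Lemmas 4 and 5 with $\mathsf C=2aD(\bar M)^{-2}$. The spectral distribution of $\bar M$ tends to $\nu_0$, so $\psi_n\to\psi(\theta)$.

Let $\theta=1$. For $\theta'<1$ we have $p_{\theta'}\ge\theta'p_1$, and rescaling $C$ gives $\psi(\theta')-2\le(\psi(1)-2)/\theta'$. So the regularizer for $\theta'$ slightly below $1$ proves (a).

For (b), note that $\psi$ is lower semicontinuous, being a supremum of continuous functions. A copy at level $1$ can be generated from a copy at level $\theta'>1$ by rescaling and adding independent noise. The converse at $\theta'$ therefore applies, and we let $\theta'\downarrow1$. $\blacksquare$

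*Remark 4.* For $\theta<\theta'<K$, the matrix $\theta'UV^T$ lies in the class of part (a) with probability $1-o(1)$. By lower semicontinuity, $\psi(\theta)rn$ is therefore the minimax convex threshold of that class whenever $\mathrm{gap}(\theta)=0$.

**Corollary 2.** Let $\theta>0$, $\theta\ne1$, and let $X^\star$ be as in Theorem 3(b). Regularizers that use only the $r$ leading singular values and vectors of $\Phi$ fail at every $m\le(\psi_{\rm top}-\epsilon)rn$, where
$$\psi_{\rm top}=2+\frac{8s^2}{1+s^2}>\psi(\theta).$$

*Proof.* Apply independent uniformly random orthogonal maps on the left and right that fix $\tilde u_1,\dots,\tilde u_r$ and $\tilde v_1,\dots,\tilde v_r$. This preserves the joint law of $X^\star$ and the retained information.

In Lemma 4, the centered parts of $U_0$ and $V_0$ have Gram matrices $s^2I+o(1)$ and negligible components along the fixed vectors. After the rotations they are within $o(\sqrt r)$ of independent matrices with i.i.d. $N(0,s^2/n)$ entries. Now apply Lemma 5 with $\Gamma=s^2I$ and $\mathsf C=4s^2I/(1+s^2)$.

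For the strict inequality, insert $\tau(\sqrt C)\le\sqrt{\tau(C)}$ and $\tau(pC^2)\ge\tau(C)^2/s^2$ into (3). At the maximizer they cannot both be equalities, because $p$ is not constant. $\blacksquare$

*Remark 5.* Hölder's inequality gives $\tau(\sqrt C)\le\tau(pC^2)^{1/4}\tau(p^{-1/3})^{3/4}$, and hence $\psi(\theta)\le2+4\tau(p^{-1/3})^{3/2}$. At $\theta=1$, the beta integral $\tau(p^{-1/3})=0.8766\ldots$ gives $\psi(1)<5.29$.

## IV. Geometrical Interpretation

This section is explanatory and is not used in the proofs.

A sublevel set that contains typical signals also contains their averages. In Theorem 1, $x'$ is another typical signal, so $h$ is nearly a descent direction of every useful regularizer. The threshold measures how well such a direction can be aligned with a Gaussian vector.

For matrices, $x'$ is built by adding noise with spectral profile $C$ to the factors, and then contracting them so that their law is preserved. The first term inside (3) is the alignment gained from the noise. The other two terms are the cost of the contraction. Equation (7) can be written as $2(W-a)/p=C$. Thus the optimal regularizer exerts exactly the force that balances the worst noise.

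In [1], the correlation term shifts the subdifferential toward the origin, which widens the normal cone. The weights in (8) also reshape the subdifferential. All singular directions of $\Phi$ are useful here, because the energy of a true singular pair is spread over the spectrum of $M$ according to $\nu_\theta$. The density $1/p$ of this law leans to the right for every $\theta>0$, even when there is no atom. Truncating $\Phi$ discards this information.

## V. Conclusion

We have determined the best convex use of a similar signal for independent sparse and block-sparse models, and for square low-rank matrices with a noisy copy. For sparse vectors whose only atom is zero, and for low-rank matrices, the optimal regularizer is a weighted norm minus a correlation term. The exact matrix threshold for $1<\theta<5/4$ remains open, as do rectangular matrices, rank proportional to $n$, and non-Gaussian measurements.

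## Appendix

### A. Proof of Lemma 1

The set $\mathcal H$ of admissible $h$ is convex and contains $0$. A square-integrable $w$ lies in its polar if and only if $\mathbb E\langle w,x'\rangle\le\mathbb E\langle w,x\rangle$ for every admissible $x'$.

By measurable selection, this holds if and only if the conditional law of $(w,x)$ is an optimal coupling for almost every $\phi$. By Fact 3, the polar is therefore $\mathcal W$. In particular $\mathcal W$ is a closed convex cone. Both claims follow from Moreau's decomposition of $g$ along $\mathcal W$ and the closed cone generated by $\mathcal H$. $\blacksquare$

### B. Proof of Lemma 2

Since $p\ge(1-\theta)^2>0$, the objective in (3) is concave and continuous on the nonnegative cone of $L^2(\nu_0)$, and it tends to $-\infty$ with the norm. So a maximizer $C$ exists. It is nonzero, because small constants give a positive value. It is positive a.e., because the square root has infinite slope at $0$.

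Put $a=\tau(C)/2$, $D=\sqrt{2a/C}$, $q=\tau(1/D)$ and $d=q-a$. Then $\tau(D^{-2})=1$ and $q\le1$. The Euler–Lagrange equation is
$$2q+2D-pC-2a=0,$$
which is (7). It implies $D+d>0$, and that $D$ is a continuous increasing function of $p$. Substitution gives the value $8aq-2a(q+d)-2a^2=4aq$.

If $d<0$, then $a>q$, and the Cauchy–Schwarz inequality gives
$$s^2=\tau(1/p)=a\,\tau\big(D^{-2}(D+d)^{-1}\big)>\tau(D^{-1})\tau(D^{-3})\ge1.$$
This is impossible, so $d\ge0$.

Next, $D^2/p=a/(D+d)$ is smallest at $x=-2$. Hence $1=\tau(D^{-2})\le(1+\theta)^2s^2/D(-2)^2$, so $D\le(1+\theta)s\le2$.

Finally, $a=\tau((D+d)/p)=\tau(D/p)+ds^2$, so $d(1+s^2)\le1-\tau(D/p)$. Jensen's inequality gives $\tau(\log D)\ge0$. For $\theta>1$, it then gives $\tau(D/p)\ge e^{-\tau(\log p)}=s^2e^{-s^2/2}$ by (5). $\blacksquare$

### C. Proof of Lemma 3

Let $X^\star=U\Theta V^T$ be the compact SVD, with $\Theta=\mathrm{diag}(\theta_j)$. Put
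$$w=(U;V)/\sqrt2,\qquad J=\mathrm{diag}(I_n,-I_n),\qquad P^\perp=I-ww^T-Jww^TJ.$$
Then $JMJ=-M$ and
$$M=Z_{\rm s}+w\Theta w^T-Jw\Theta w^TJ,\qquad W(M)=\begin{pmatrix}W_1&-\Psi\\-\Psi^T&W_2\end{pmatrix}.$$
Matrix terms $o(1)$ tend to zero in spectral norm, in probability. We use the standard facts that $\sigma_{r+1}\le\|Z\|\le2+o(1)$ and that the spectral distribution of $M$ tends to $\nu_0$.

**Step 1: spectral measures.** For every continuous $\zeta$,
$$w^T\zeta(M)w=\mathrm{diag}\Big(\int\zeta\,d\nu_{\theta_j}\Big)+o(1),\qquad w^TJ\zeta(M)w=o(1). \tag{9}$$

To see this, let $Y=[w,Jw]$ and let $z$ have large imaginary part. By invariance and the semicircle law, $\mathbb E(z-Z_{\rm s})^{-1}=(\mathsf g(z)+o(1))I$. Gaussian concentration and a net of size $e^{O(r)}$ give $Y^T(z-Z_{\rm s})^{-1}Y=\mathsf g(z)I+o(1)$. By the Woodbury identity,
$$Y^T(z-M)^{-1}Y=\big(\mathsf g(z)^{-1}I-\mathrm{diag}(\Theta,-\Theta)\big)^{-1}+o(1).$$
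This is (9) for resolvents. Their span is dense in the continuous functions on $[-K-3,K+3]$.

**Step 2: the subdifferential.** Let $T=\{UY_1^T+Y_2V^T\}$ be the tangent space at $X^\star$. By the standard description of the nuclear norm subdifferential, all subgradients of $f$ have the same projection $E$ onto $T$. Moreover, $\Lambda\in\partial f(X^\star)$ if and only if $\mathcal P_T\Lambda=E$ and
$$W(M)-\Lambda_{\rm s}\succeq0\ \text{ on }\ \mathcal L=\{(z_1;z_2):U^TW_1z_1=0,\ V^TW_2z_2=0\}. \tag{10}$$
On $\mathcal L$ we have $z_1^TW_1z_1=z_1^TW_1(I-UU^T)z_1$, and similarly for $z_2$. Hence $\|P^\perp z\|_2\ge(a/3)\|z\|_2$ on $\mathcal L$.

Let $S_1=U^TW_1U$ and $S_2=V^TW_2V$, and let $O$ be the orthogonal polar factor of $S_1^{1/2}\Theta S_2^{1/2}$. One subgradient is
$$W_1US_1^{-1/2}OS_2^{-1/2}V^TW_2-\Psi.$$
By (9), $S_1$ and $S_2$ are within $o(1)$ of the same diagonal matrix, so $O=I+o(1)$. It follows that $E_{\rm s}w=W(M)w+o(1)$.

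Put $\bar W_j=\int W\,d\nu_{\theta_j}$. Since $E\in T$,
$$E_{\rm s}=E_+-JE_+J+o(1),\qquad E_+=W(M)ww^T+ww^TW(M)-w\,\mathrm{diag}(\bar W_j)\,w^T.$$
Consequently,
$$\|E\|_F^2=\sum_j\Big(2\int W^2d\nu_{\theta_j}-\bar W_j^2\Big)+o(r)\le\sum_j\Big(2\int(W-a)^2d\nu_{\theta_j}+2a^2\Big)+o(r).$$
The function $(W-a)^2$ is nonincreasing, so each summand is at most its value at $\theta_j=\theta$. By (7), that value is $4aq+2c^2(d-d_0)^2$. Thus
$$\|E\|_F^2\le\big(\psi(\theta)-2+\mathrm{gap}(\theta)+o(1)\big)r. \tag{11}$$

**Step 3: a matrix inequality.** We claim that
$$Q:=W(M)-E_{\rm s}-qP^\perp\succeq-o(1). \tag{12}$$
By Step 2,
$$Q=D(M)+(qww^T-E_+)+J(qww^T+E_+)J+o(1).$$

If $\theta<1$, put $D_+=D$. If $\theta>1$, choose $x_0\in(2,\theta+1/\theta)$ with $D(x_0)>0$, and put $D_+(x)=D(\min(x,x_0))$ and $\chi=\sqrt{D_+-D}$.

In the second case, let $c_j^2=1-\theta_j^{-2}$. Let $\chi_1$ be a continuous cutoff that vanishes on a neighborhood of $(-\infty,2]$ and equals $1$ on $[x_0,\infty)$. Then $\chi_1(M)$ has rank at most $r$, while by (9) the $r$ columns of $\chi_1(M)w\,\mathrm{diag}(1/c_j)$ are asymptotically orthonormal. They therefore span its range, and
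$$D(M)=D_+(M)-\chi(M)w\,\mathrm{diag}(c_j^{-2})\,w^T\chi(M)+o(1).$$

In both cases we obtain
$$D_+(M)^{-1/2}QD_+(M)^{-1/2}=I+Y_1N_1Y_1^T+JY_2N_2Y_2^TJ+o(1).$$
Here each $Y_i$ consists of at most three blocks of the form $\zeta(M)w$, and each $N_i$ is a bounded direct sum over $j$. By (9), $Y_1^TJY_2=o(1)$, and $Y_i^TY_i$ is within $o(1)$ of a direct sum of Gram matrices in the spaces $L^2(\nu_{\theta_j})$.

The nonzero spectrum of $YNY^T$ is that of $(Y^TY)^{1/2}N(Y^TY)^{1/2}$. So (12) follows if two limiting forms are nonnegative on each $L^2(\nu_{\theta_j})$. With $\bar\zeta=\int\zeta\,d\nu_{\theta_j}$, they are
$$\mathcal A_+(\zeta)=\int D\,(\zeta-\bar\zeta)^2\,d\nu_{\theta_j},$$
$$\mathcal A_-(\zeta)=\int D(-x)\zeta^2\,d\nu_{\theta_j}+2\bar\zeta\int D\zeta\,d\nu_{\theta_j}+(3q-\bar W_j)\bar\zeta^2.$$

*The form $\mathcal A_+$.* For $\theta<1$ we have $D>0$, and there is nothing to prove. For $\theta>1$, assume $\bar\zeta=0$ and let $\zeta_0$ be the value at the atom. By Cauchy–Schwarz, (5) and (7),
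$$c_j^4\zeta_0^2=\tau(\zeta/p_{\theta_j})^2\le\tau\big(1/(Dp_{\theta_j})\big)\,\tau(D\zeta^2/p_{\theta_j})\le\frac{\tau(D\zeta^2/p_{\theta_j})}{\theta_j^2c_j}.$$
Since $d_0\le\theta^2c^3\le\theta_j^2c_j^3$, the negative term $d_0c_j^2\zeta_0^2$ is at most the integral over $[-2,2]$.

*The form $\mathcal A_-$.* Stochastic monotonicity gives
$$\int D(-x)^{-1}d\nu_{\theta_j}\le q\le1,\qquad\bar W_j\le\int W\,d\nu_\theta=2a+c^2(d-d_0)\le2q-2d_0.$$
Also $|D-(1-d_0/2)|\le1+d_0/2$. With $t^2=\int D(-x)\zeta^2\,d\nu_{\theta_j}$ and $t\ge0$, we get
$$\mathcal A_-(\zeta)\ge t^2-2(1+d_0/2)\,t|\bar\zeta|+(2+d_0)\bar\zeta^2\ge0,$$
because $d_0\le1$. This proves (12).

**Step 4: adding the Gaussian matrix.** The condition $\tau(1/(W-q))\le q$ used here is the one in Lehner's formula for a spectral edge [20]. Fix $\epsilon>0$ and condition on a typical $Z$.

Let $H=n^{-1/2}P^\perp\mathrm{diag}(g',g)\in\mathbb R^{2n\times2}$. We have $Q+2\epsilon I\succeq\epsilon I$, and $Q-D_+(M)$ has rank $O(r)$. Hence
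$$H^T(Q+2\epsilon I)^{-1}H=\tau\big((D+2\epsilon)^{-1}\big)I_2+o(1)\prec qI_2$$
with high probability. On this event, $HH^T\preceq q(Q+2\epsilon I)$.

For a unit vector $z$, write $P^\perp z=(u;v)$. Then
$$2n^{-1/2}\big(\|v\|_2\langle g',u\rangle+\|u\|_2\langle g,v\rangle\big)\le q\|P^\perp z\|_2^2+\|H^Tz\|_2^2/q\le z^T(W(M)-E_{\rm s})z+2\epsilon.$$
By Fact 2(b), with probability $1-o(1)$,
$$W(M)-E_{\rm s}-n^{-1/2}(\mathcal P_{T^\perp}G)_{\rm s}\succeq-3\epsilon I.$$

Fix $\kappa\in(0,1)$ and let $\Lambda=E+(1-\kappa)n^{-1/2}\mathcal P_{T^\perp}G$. A convex combination of the last inequality and (12) gives
$$W(M)-\Lambda_{\rm s}\succeq\kappa qP^\perp-4\epsilon I.$$
For $\epsilon$ small in terms of $\kappa$, this implies (10). Hence $\sqrt n\Lambda/(1-\kappa)\in\mathcal N_f$, and with high probability
$$\mathrm{dist}^2(G,\mathcal N_f)\le\Big\|\mathcal P_TG-\frac{\sqrt nE}{1-\kappa}\Big\|_F^2\le2rn+\frac{n\|E\|_F^2}{(1-\kappa)^2}+o(rn).$$
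The distance is 1-Lipschitz in $G$, so its mean exceeds its median by $O(1)$. Apply (11) and let $\kappa\to0$. $\blacksquare$

### D. Proof of Lemma 4

Put $F=(U;V)$. Its density given $\Phi$ is proportional to
$$\exp\Big(-n\big[\tfrac12\|F\|_F^2-\theta\,\mathrm{tr}(U^T\Phi V)+\tfrac{\theta^2}2\|UV^T\|_F^2\big]\Big).$$
The gradient of the bracket is $p(M)F+\theta^2\mathcal R$, where
$$\mathcal R=\big(U(V^TV-I);\,V(U^TU-I)\big),\qquad\mathbb E\|\mathcal R\|_F^2=O(r^2/n).$$

Let $\tilde w$ have columns $(\tilde u_j;\tilde v_j)/\sqrt2$ for $j\le r$. Put $S=\tilde w^TF$ and $F_\perp=F-\tilde wS$. With probability $1-o(1)$, we have $p(M)\succeq\frac12(1-\theta)^2I$ on the orthogonal complement of $\tilde w$.

Apply Fact 4 to the law of $F_\perp$ given $(\Phi,S)$. As the reference, take the Gaussian law whose columns have inverse covariance $np(M)$ on that complement. The mean squared Wasserstein distance is $O(r^2/n)=o(r)$. The reference covariance agrees with $\Gamma/n$ up to $o(1/n)$ outside $2r$ dimensions.

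Hence we can couple $F_\perp$ with a matrix $H$ so that $\|F_\perp-H\|_F=o(\sqrt r)$ in probability. Given $\Phi$, this $H$ is independent of $S$ and has i.i.d. $N(0,\Gamma/n)$ columns.

Since $\tau_n(\Gamma)\to s^2$, we have
$$S^TS=F^TF-F_\perp^TF_\perp=2c^2I$$
up to an error $o(r)$ in nuclear norm. If $O$ is an orthogonal polar factor of $S$, it follows that $\|S-\sqrt2cO\|_F^2=o(r)$. Therefore
$$\big\|FO^T-(\sqrt2c\,\tilde w+HO^T)\big\|_F=o(\sqrt r).$$

Given $\Phi$, the matrix $HO^T$ has the law of $H$. Replacing $F$ by $FO^T$ does not change $UV^T$. All factors have bounded spectral norm with high probability, so the two products differ by $o(\sqrt r)$ in probability. Their norms divided by $\sqrt r$ have bounded fourth moments, so this also holds in $L^2$. $\blacksquare$

### E. Proof of Lemma 5

We construct the coupling for Theorem 1. Let $F_0=(U_0;V_0)$ be as in the definition of $\mu_\Gamma$, and let $X=U_0V_0^T$. Let $G$ be an independent standard Gaussian $n\times n$ matrix. We fix a large integer $L$, then a small $t>0$, and then let $n\to\infty$.

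**Step 1: a Gaussian chain.** We reveal $G$ adaptively, using the conditioning technique of [21]. Put $\alpha=\tau_n(\mathsf C)^{1/2}$, $\beta_0=1$, and $\beta_l=\alpha$ for $l\ge1$.

For $l=0,\dots,L^2+1$, suppose that $F_l=(U_l;V_l)$ is given. Let $\hat U_l$ be an orthonormal $r$-frame closest to $U_l/\beta_l$ among those orthogonal to $\hat U_0,\dots,\hat U_{l-1}$. Let $P_l$ project onto the span of $\hat U_0,\dots,\hat U_l$. Define $\hat V_l$ and $P_l'$ in the same way. With fresh standard Gaussian $n\times r$ matrices $G_l,G_l'$, set
$$\Xi_l^{(1)}=\frac{(I-P_l)G\hat V_l+P_lG_l}{\sqrt n},\qquad\Xi_l^{(2)}=\frac{(I-P_l')G^T\hat U_l+P_l'G_l'}{\sqrt n}.$$
Put $\Xi_l=(\Xi_l^{(1)};\Xi_l^{(2)})$ and $F_{l+1}=\mathsf C^{1/2}\Xi_l$.

Each step reads two orthogonal pieces of $G$ that have not been read before. So the $\Xi_l$ are independent of each other and of $F_0$, and they have i.i.d. $N(0,1/n)$ entries. The conditional mean of $G$ given $F_0$ and all $\Xi_l$ is
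$$\bar G=\sqrt n\sum_l\big[(I-P_l)\Xi_l^{(1)}\hat V_l^T+\hat U_l\Xi_l^{(2)T}(I-P_l')\big],$$
and $\mathbb E\|\bar G\|_F^2\le B^2:=2(L^2+2)rn$.

For $l\ge1$, $U_l$ is independent of the earlier frames. The Gram matrix of each $U_l/\beta_l$ is within $o(\sqrt r)$ of $I$ in Frobenius norm. Hence $\mathbb E\|\hat U_l-U_l/\beta_l\|_F^2=o(r)$, and likewise for $V_l$. The projections have rank $O(r)$. Therefore, up to $o(\sqrt{rn})$ in $L^2$,
$$\bar G=\sqrt n\sum_l\beta_l^{-1}\big(\Xi_l^{(1)}V_l^T+U_l\Xi_l^{(2)T}\big). \tag{13}$$

**Step 2: the second signal.** Split $\{2,\dots,L^2+1\}$ into $L$ intervals of length $L$. For an interval $\mathcal I$, put $(U_{\mathcal I};V_{\mathcal I})=L^{-1/2}\sum_{l\in\mathcal I}F_l$. Also put
$$(Y_1;Y_2)=\Xi_0-\tfrac12\mathsf C\Gamma^{-1}(F_0-\mathbb EF_0).$$
Choose $\mathcal I$ and a sign uniformly, independently of everything else. Define
$$(U';V')=F_0+t(Y_1;Y_2)\pm\sqrt t\,(U_{\mathcal I};V_{\mathcal I}),\qquad X'=U'V'^T.$$

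The columns of $(U';V')$ are independent Gaussians with the same means as those of $F_0$. Their covariance is $n^{-1}$ times
$$(I-\tfrac t2\mathsf C\Gamma^{-1})^2\Gamma+t^2I+t\mathsf C=\Gamma+O(t^2).$$
So the law of $X'$ is within $O(t^2\sqrt r)$ of $\mu_\Gamma$. Moreover $\mathbb E[G\mid X']=\mathbb E[\bar G\mid X']$, which gives condition 2 of Theorem 1.

**Step 3: the mean displacement.** Averaging over the sign and the interval shows that $h=\mathbb E[\bar h\mid X,G]$, where
$$\bar h=t(Y_1V_0^T+U_0Y_2^T)+\frac tL\sum_{\mathcal I}U_{\mathcal I}V_{\mathcal I}^T+t^2Y_1Y_2^T.$$
Thus $\mathbb E\|h\|_F\le\mathbb E\|\bar h\|_F$ and $\mathbb E\langle G,h\rangle=\mathbb E\langle\bar G,\bar h\rangle$.

All columns appearing here and in (13) are jointly Gaussian, with bounded means and covariance $O(1/n)$. The inner product of two left columns, or of two right columns, has variance $O(1/n)$. Its mean is zero if the column indices differ. For any two of the matrix products, this gives
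$$\mathbb E\Big\langle\sum_ja_jb_j^T,\sum_ja_j'b_j'^T\Big\rangle=\sum_j\mathbb E\langle a_j,a_j'\rangle\,\mathbb E\langle b_j,b_j'\rangle+O(r^2/n). \tag{14}$$

By (14), the three terms of $\bar h$ have mean squared norms $t^2r(k_2+o(1))$, $O(t^2r/L)$ and $O(t^4r)$, where
$$k_2=2+\tfrac12\tau_n(\mathsf C^2\Gamma^{-1})+\tfrac12\alpha^4.$$

Now pair $\bar h$ with (13). The first term contributes $2tr\sqrt n$, from $l=0$. In the second term, each pair $l,l+1$ within one interval contributes $2\alpha\tau_n(\mathsf C^{1/2})\,tr\sqrt n/L^2$, and there are $L(L-1)$ such pairs. The third term contributes $O(t^2r\sqrt n)$. With $k_1=2+2\alpha\tau_n(\mathsf C^{1/2})$, we obtain
$$\mathbb E\langle G,h\rangle-\sqrt m\,\mathbb E\|h\|_F\ge tr\sqrt n\Big(k_1-\sqrt{k_2m/(rn)}-O(L^{-1/2}+t)-o(1)\Big).$$

We have $k_1^2/k_2\ge2k_1-k_2=\psi_n$. So for $m\le(\psi_n-\epsilon)rn$, large $L$ and small $t$, condition 1 holds with $\Delta\asymp tr\sqrt n$, and $B\ge\sqrt m$. Then $\eta\asymp t\sqrt r/L$, and condition 3 holds once $t$ is small in terms of $L$.

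Finally, $R=O(\sqrt r)$. By the Gaussian Poincaré inequality, every 1-Lipschitz function of $X$ has variance $O(1/n)$. The signal is $o(\sqrt r)$-close to $X$ in $d_W$, so $\omega=o(\sqrt r)$. The bound in Theorem 1 therefore tends to zero. $\blacksquare$
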